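# Stabilizing Inpatient Overflow Is Provably Intractable

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Reinforcement learning now produces good overflow policies for hospital models with twenty wards. We ask whether any scalable method can carry a general guarantee, starting with the weakest one: keeping the queues stable whenever that is possible.

**Methodology/Results:** We prove that deciding whether an inpatient overflow system can be stabilized is EXP-hard. Hence no polynomial-time algorithm decides it, and this conclusion uses no conjecture. The cause is the rule that an idle bed must admit a waiting primary patient. Without the rule, stabilizability is settled by a linear program, but approximating the optimal holding cost remains EXP-hard, even within a nearly exponential factor. This second result covers the classical nonpreemptive parallel-server system with Poisson arrivals and exponential servers. Unless EXP = PSPACE, near-optimal policies of polynomial size need not exist in either model. The proofs force the pattern of occupied beds to carry out an interactive proof, with arrivals and discharges supplying the verifier's randomness.

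**Managerial Implications:** Utilization figures do not determine whether a hospital has enough beds, because the primary-first rule turns delay into lost capacity. A guarantee for an overflow algorithm must rely on properties of the particular hospital.

## 1. Introduction

When the ward of a patient's specialty is full, the hospital can keep the patient waiting or use a bed in another ward. The second choice may displace a later patient of that ward. Dai and Shi (2019) model this trade-off as an average-cost Markov decision process (MDP). Sun, Dai, and Shi (2024) scale it to twenty wards by assigning patients one at a time and training a small policy network with proximal policy optimization (PPO). Dai, Wu, and Zhang (2025) prove that such atomic policies lose no optimality in a class of finite-state processing networks.

These results shrink the action space. They leave open whether a good policy can be computed, or even stored, with resources polynomial in the number of wards. They also take stability as given. For example, the improvement guarantee of Sun et al. starts from a policy that already satisfies a drift condition.

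Stability looks like the easy part. Every patient is served once, and in an ordinary parallel-server system it suffices to split the arrival rates so that no pool is overloaded. The overflow model has one further rule: a freed bed goes to a waiting primary patient if there is one. A patient who cannot be overflowed *promptly* may therefore take a bed that another class needed. We show that this rule makes stabilizability as hard as every problem solvable in exponential time.

### 1.1 Paper Overview and Contribution

1. **Stabilizability.** Deciding whether any policy is stable is EXP-hard, even if each class has at most three overflow wards and the usual load condition holds (Theorem 1).

2. **Parallel-server control.** Without the primary-first rule, the optimal linear holding cost is EXP-hard to approximate within a nearly exponential factor (Theorem 2). No feedback routing, abandonment, or overflow cost is needed.

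3. **Policy size.** Unless EXP = PSPACE, there are instances on which every polynomial-size policy is exponentially far from optimal, however it is trained (Theorem 3).

4. **Robustness.** Stabilizability is PSPACE-hard when numbers are written in unary. Estimating capacity within a fixed percentage is NP-hard (Theorem 4).

Section 3 gives the model and Section 4 the results. Section 5 presents the reduction and derives the results from three propositions, which are proved in the appendices.

## 2. Literature Review

### 2.1 Overflow and Parallel-server Systems

For parallel-server systems with unrestricted admissions, capacity is described by the static planning problem (Harrison and López 1999) and is attained by pressure policies (Dai and Lin 2005). Cost minimization in high dimensions is usually approached through approximations. Examples include Dai and Shi (2019), Braverman, Gurvich, and Huang (2020), Sun et al. (2024), and Ata and Kaşıkaralar (2026). Our results limit the worst-case guarantees available for the exact nonpreemptive model. They do not conflict with the performance reported for these methods.

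### 2.2 Complexity of Queueing Control

Papadimitriou and Tsitsiklis (1999) prove that optimal control of closed multiclass networks is EXP-complete. Their jobs circulate forever and so can store a computation. Our patients leave after a single memoryless service. Gamarnik and Katz (2009) prove that stability of a *given* priority policy in a multiclass network is undecidable, whereas we ask whether *some* policy is stable. Shah, Tse, and Tsitsiklis (2011) obtain hardness of low-delay scheduling from combinatorial interference constraints, which are absent here.

Papadimitriou, Pollner, Saberi, and Wajc (2021) prove PSPACE-hardness for finite-horizon online matching. The closest stationary result is by Yan and Varma (2026), who show that throughput in matching with abandonment is NP-hard to approximate within a small constant. They encode a vertex cover in reserved inventory, and the static construction behind our Theorem 4(b) is similar in spirit. Our other results require the encoded object to keep changing.

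The algebraic part of our proof is not new. It uses the sum-check method (Lund et al. 1992, Shamir 1992, Shen 1992), applied row by row to a computation as in Feige and Kilian (1997) and Goldwasser, Kalai, and Rothblum (2015). Simulating computation by single-bit changes within the solutions of a formula appears in Gopalan et al. (2009). The new ingredients are a way to make those reversible changes irreversible using a random walk, and a way to enforce them through stability alone.

## 3. Model Formulation

### 3.1 Parallel-server System

There are $J$ classes and $J$ wards. Ward $j$ is primary for class $j$, and each class has a list of permitted overflow wards. Buffers are unlimited, and an admitted patient is never moved. Every ward in our instances has one bed.

In a **primary-first** system, an idle ward immediately admits a waiting patient of its own class. In a **free** system, all admissions are decisions. We treat two versions of time.

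- **Daily model.** This is the model of Sun et al. Class $j$ has Poisson arrivals with daily mean $\Lambda_j$. Just after the midnight decision, the occupant of ward $j$ is selected with probability $\mu_j$ to leave during the coming day. There are $m$ decision epochs per day. The number $m\ge1$ and the rational within-day arrival and discharge profiles are arbitrary and fixed.

- **Continuous model.** Arrivals are Poisson with rates $\Lambda_j$, and services are exponential with rates $\mu_j$. The rates sum to at most one. We uniformize at rate one and put $m=1$.

A *slot* is one day or one uniformization step. Time $t$ is the instant just after the decision that opens slot $t$. Let $Q_j(t)$ be the number of class-$j$ patients then waiting, and let $|Q(t)|=\sum_jQ_j(t)$.

In slot $t$, class $j$ has $A_j(t)$ arrivals, and ward $j$ *rings* with probability $\mu_j$, whether it is busy or not. We write $U_j(t)$ for the indicator of a ring. A patient in service at time $t$ leaves in slot $t$ exactly when the ward rings. A patient admitted during slot $t$, including at its closing decision, is still present at time $t+1$.

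Arrivals and rings are *events*. The events of a slot are independent of the past. In both models, if a family of event types has total rate $\varrho$, the number $Y$ of its events in a slot satisfies

$$
\mathbb E[Y(Y-1)]\le\varrho^2,\qquad 
\mathbb P(Y=1\text{, of a given type with rate }q)\ge q(1-\varrho). \tag{1}
$$

This lets us treat the two models together.

### 3.2 Policy and Objective

Policies may be randomized and history dependent. A waiting class-$j$ patient costs $C_j>0$ per epoch, and a permitted overflow from $i$ to $j$ costs $B_{i,j}\ge0$. The holding cost of slot $t$ lies between $\sum_jC_jQ_j(t)$ and $m\sum_jC_j(Q_j(t)+A_j(t))$.

The cost of a policy is the upper limit of its expected average cost per slot, starting empty. Let $\gamma^*$ be the infimum over policies. The system is **stabilizable** if $\gamma^*<\infty$, a property that does not depend on the cost coefficients. It is **subcritical** if each $\Lambda_i$ can be split among the wards open to class $i$ so that every ward $j$ receives less than $\mu_j$.

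An instance $I$ has rational data and binary length $|I|$. A policy has **size $S$** if it is an always-halting randomized program that:

- has at most $S$ bits;
- retains at most $S$ bits between decisions;
- uses at most $S\log_2(2+q)$ bits of workspace when $q$ patients are present.

A finite-precision policy network, run sequentially or in batches, has size polynomial in its description length.

## 4. Main Results

Theorems 1–3 and 4(a) hold in the continuous model and in the daily model for every $m$.

**Theorem 1.** *For subcritical primary-first systems with one bed per ward and at most three overflow wards per class, it is EXP-hard to distinguish the following cases:*

*(i) some stationary Markov policy has finite cost;*

*(ii) under every policy, $\liminf_{T\to\infty}\mathbb E|Q(T)|/T>0$.*

The time hierarchy theorem gives P ≠ EXP. Thus no polynomial-time algorithm decides stabilizability, or approximates $\gamma^*$ within any finite factor.

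**Theorem 2.** *Fix $\theta\in(0,1)$. For subcritical free systems with one bed per ward, at most three overflow wards per class, and $B=0$, approximating $\gamma^*$ within a factor $2^{|I|^{1-\theta}}$ is EXP-hard.*

Training might be expensive and still yield a compact policy. The next result excludes this possibility.

**Theorem 3.** *Suppose EXP ≠ PSPACE. Fix a polynomial $p$ and $\theta\in(0,1)$. There are infinitely many stabilizable primary-first instances on which every policy of size $p(|I|)$ costs more than $2^{p(|I|)}\gamma^*$. The same holds for free instances with the factor $2^{|I|^{1-\theta}}$.*

These theorems use exponentially small rates and margins. Hardness does not depend on them.

**Theorem 4.** *(a) With all numbers written in unary, the problem of Theorem 1 is PSPACE-hard.*

*(b) There is a constant $\eta>0$ for which the following is NP-hard in the daily primary-first model, even with all rates drawn from a fixed finite set: distinguish systems that are stabilizable at arrival rates $(1+\eta)\Lambda$ from systems that are not stabilizable at $(1-\eta)\Lambda$.*

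## 5. From Computation to Bed Assignment

We first reduce to the problem of keeping a circuit satisfied while some of its inputs move at random. We then build a hospital that can be stabilized only by solving that problem.

### 5.1 A Tracking Problem

Let $V(z,e)$ be a circuit of two-input NAND gates. Its inputs are a *register* $z\in\{0,1\}^d$ and an *environment* $e\in\{0,1\}^k$. A *flip* changes one bit of $z$. A *step* overwrites a uniformly chosen coordinate of $e$ with a fair bit. All distances are Hamming distances.

Call $V$ **trackable** if there are nonempty sets $\mathcal Z(e)\subseteq\{0,1\}^d$ with the following property. Whenever $z\in\mathcal Z(e)$ and $\operatorname{dist}(e,e')\le1$, at most $d$ flips lead from $z$ into $\mathcal Z(e')$, with $V(\cdot,e')=1$ at every point, including $z$.

Now let $e_0,e_1,\dots$ be a walk of such steps. Suppose it is adapted to a filtration $(\mathcal G_n)$ and that step $n+1$ is independent of $\mathcal G_n$. An adapted sequence $z_0,\dots,z_H$ *survives* if:

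- $V(z_0,e_0)=1$;
- for each $n\ge1$, some sequence of flips joins $z_{n-1}$ to $z_n$ with $V(\cdot,e_n)=1$ throughout, endpoints included.

Call $V$ **$H$-untrackable** if the survival probability is at most $1/2$ for every $e_0$, every such filtration, and every adapted sequence.

**Proposition 1.** *For each language $\mathcal L\in\mathrm{EXP}$ there is a polynomial-time map $w\mapsto(V,H)$, with $H$ in binary, such that $V$ is trackable if $w\in\mathcal L$ and $H$-untrackable otherwise. If $\mathcal L\in\mathrm{PSPACE}$, then $H$ can be polynomial in $|w|$.*

### 5.2 The Hospital

Given $(V,H)$ and an integer $K\ge6$, put $M=cJ^4HK$. Here $J$ is the number of wards constructed below, which depends only on $V$, and $c$ is a sufficiently large absolute integer. Set

$$
\delta=M^{-3},\quad \mu_{\rm f}=M^{-4},\quad \mu_{\rm r}=M^{-8},\quad \nu=M^{-10},\quad \varepsilon=M^{-14}.
$$

**Variable wards.** The *variables* are the inputs and gates of $V$. Each variable $v$ has two wards $v^0,v^1$, and a busy ward $v^b$ represents $v=b$. Register wards have rate $\mu_{\rm r}$, and the wards $e_i^1$ have rate $\nu$. Gate wards and the wards $e_i^0$ have rate $\mu_{\rm f}$. The primary classes of variable wards have no arrivals.

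**Forbidden sets.** These are:

- $\{v^0,v^1\}$ for every variable $v$;
- $\{a^x,b^y,g^{xy}\}$ for every gate $g=\mathrm{NAND}(a,b)$ and all $x,y\in\{0,1\}$;
- $\{o^0\}$, where $o$ is the output gate.

A set is *full* if all its wards are busy. If every variable has a busy ward and no forbidden set is full, the busy wards encode a pair with $V(z,e)=1$.

**Classes.** Each class in the table receives a new primary ward. We write $\mu_v$ for the common rate of $v^0$ and $v^1$ when $v$ is a register bit or gate.

| Class | Arrival rate | Rate of primary ward | Overflow wards |
|---|---|---|---|
| Probe, one per forbidden set $S$ | $\varepsilon$ | $\mu_{\rm f}$ | $S$ |
| Signal, one per $i\le k$ | $\nu$ | $\mu_{\rm f}$ | $e_i^1$ |
| Filler of a register bit or gate $v$ | $(1-\delta)\mu_v$ | $\varepsilon\delta$ | $v^0,v^1$ |
| Filler of $e_i$ | $(\frac12-\delta)\mu_{\rm f}$ | $\varepsilon\delta$ | $e_i^0$ |
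| Filler of a probe or signal $u$ | $\mu_{\rm f}-\beta_u$ | $\varepsilon\delta$ | primary ward of $u$ |

Probes and signals are called *urgent*. The primary ward of an urgent class $u$ is its *home*, and $S_u$ denotes its overflow wards. The capacity left at home is $\beta_u=\varepsilon\delta$ for a probe and $\beta_u=(\frac12+\delta)\nu$ for a signal. The costs are

$$
B=0,\qquad C_u=M^{41}\mu_{\rm f}/\beta_u\ \text{ for urgent }u,\qquad C_j=1\ \text{ otherwise}.
$$

The instance is subcritical. Split each filler and probe evenly among its overflow wards, and send two thirds of each signal class to its overflow ward and the rest home. Every ward then has load below one.

**The environment process.** Put $e(0)=0$. Set $e_i(t+1)=1$ if signal $i$ has an arrival in slot $t$. Otherwise set $e_i(t+1)=0$ if ward $e_i^1$ rings, and $e_i(t+1)=e_i(t)$ if it does not. This process does not depend on the policy. Signal arrivals and rings of the wards $e_i^1$ are *slow* events. Slow events and rings of register wards are *major* events.

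**How the construction works.** Fillers keep one ward of each variable busy. A probe that finds its forbidden set full may take its home bed, which has almost no spare capacity. Forbidden sets must therefore rarely be full. Signals make the wards $e_i^1$ follow $e(t)$. Since beds cannot be emptied on demand, the register changes one bit at a time.

Up to factors polynomial in $J$ and $H$, a trackable circuit need be violated only a fraction $M^{-4}$ of the time. An untrackable circuit must be violated a fraction $M^{-2}$ of the time. The tolerance $\delta=M^{-3}$ lies between these two.

**Proposition 2.** *If $V$ is trackable, then some policy has cost at most $5mJM^{41}$, in both the primary-first and the free system.*

For a process $Y$ and a horizon $T$, write $\langle Y\rangle=T^{-1}\sum_{t<T}\mathbb EY(t)$. Events are identified with their indicators.

**Proposition 3.** *Let $V$ be $H$-untrackable and $T\ge M^{20}$. In the primary-first system, every policy and initial state satisfy*

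$$|Q(0)|+\mathbb E|Q(T)|>M^{-18}T.$$

*In the free system, they satisfy either this inequality or $\sum_jC_j\langle Q_j\rangle>KM^{41}$.*

### 5.3 Proofs of the Main Results

**Proof of Theorems 1 and 4(a).** Take $K=6$ and apply Propositions 1–3. If $w\notin\mathcal L$, case (ii) holds. If $w\in\mathcal L$, some policy has finite cost.

That policy can be made stationary by the usual occupation-measure argument. Its expected empirical state–action distributions are tight, because the average queue length is bounded. A limit point defines a stationary randomized policy and an invariant law of finite cost. Under the primary-first rule, the empty state is reachable from every state under any policy. It therefore belongs to the unique positive recurrent class, and the cost starting empty is finite.

If $\mathcal L\in\mathrm{PSPACE}$, then $M$ is polynomial in $|w|$, so the instance has polynomial unary length. ∎

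**Proof of Theorem 2.** If $w\in\mathcal L$, then $\gamma^*\le5mJM^{41}$. Suppose $w\notin\mathcal L$. A policy of finite cost has $\mathbb E|Q(T)|\le M^{-18}T$ for infinitely many $T$, so Proposition 3 gives $\gamma^*\ge KM^{41}$.

We have $|I|\le\operatorname{poly}(|w|)\log K$. Taking $\log_2K$ to be a sufficiently high power of $|w|$ gives

$$K\ge40mJ\cdot4^{|I|^{1-\theta}}, \tag{2}$$

which is more than the required gap. ∎

**Proof of Theorem 3.** Suppose one of the two assertions fails, and let $\mathcal L\in\mathrm{EXP}$. Use $K=6$ for primary-first systems and (2) for free systems. Let $\Gamma$ be $5mJM^{41}$ times the factor in the assertion. For all long enough $w\in\mathcal L$, some policy of size $p(|I|)$ then costs at most $\Gamma$. Put $T=\lceil8\Gamma\rceil M^{20}$ and

$$
\Psi=|Q(0)|+\mathbb E|Q(T)|+\sum_jC_j\langle Q_j\rangle .
$$

Average $\Psi$ over starting times along a run of this policy. Since all $C_j\ge1$, the upper limit is at most $3\Gamma$. Hence $\Psi\le4\Gamma$ for some starting state and memory content. If $w\notin\mathcal L$, Proposition 3 gives $\Psi\ge8\Gamma$ for every policy and starting state.

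These cases can be distinguished in polynomial space. Enumerate all programs and memory contents of size $p(|I|)$, and all states with $|Q(0)|\le4\Gamma$. Replace a decision by no action if it is infeasible, exceeds the space bound, or exceeds the exponential time bound implied by always halting in that space.

Both $T$ and the cost coefficients have polynomially many bits. We may therefore truncate Poisson counts at a polynomial level and round probabilities to polynomially many bits, changing $\Psi$ by less than one. The simulation is then a probabilistic computation using polynomial space and exponential time. Its expected output can be approximated in polynomial space by recursively squaring its transition matrix (Borodin, Cook, and Pippenger 1983). Thus $\mathcal L\in\mathrm{PSPACE}$. ∎

Theorem 4(b) is proved in Appendix D.

## 6. Conclusion

Atomic actions make each overflow decision easy to express. They cannot make good decisions easy to compute in general, and under the primary-first rule even the existence of a stable policy is intractable.

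These are worst-case results. Our wards have single beds, and the EXP-hard instances have widely separated lengths of stay. We prove no matching upper bound. It remains open whether capacity can be approximated efficiently within some constant factor, and what happens for large wards with similar lengths of stay.

## Appendix A. Proof of Proposition 1

### A.1 A Chain of Polynomials

Let $\mathbb F$ be the field with $2^k$ elements, identified with $\{0,1\}^k$. It can be constructed in time polynomial in $k$ (Shoup 1990).

**Lemma 1.** *Let $\mathcal L\in\mathrm{EXP}$. For each word $w$ there are $s=\operatorname{poly}(|w|)$ and $D\le2^{O(s)}$ such that, for every $k\ge s$, there are polynomials $P_0,\dots,P_{D-1}$ over $\mathbb F$, with $O(s)$ variables and total degree $O(s)$, for which the following take time $\operatorname{poly}(|w|,k)$:*

1. *computing $x^*,y^*$ such that $P_0(x^*)=y^*$ if and only if $w\in\mathcal L$;*
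2. *given $i<D-1$ and $x$, computing three points, and recovering $P_i(x)$ from the values of $P_{i+1}$ at them;*
3. *evaluating $P_{D-1}$.*

*If $\mathcal L\in\mathrm{PSPACE}$, then $D$ can be polynomial in $|w|$.*

**Proof.** Take a one-tape machine for $\mathcal L$ that stays strictly between cells $0$ and $2^s-1$, and whose answer is in cell $1$ at time $2^s$. Encode cell contents, including the head state, in $\mathbb F$, with blank equal to zero. The next content of a cell is a polynomial $\varphi$ of bounded degree in three adjacent contents.

Let $W_t$ be the multilinear polynomial whose value at the binary index of a cell is its content at time $t$. The multilinear extensions of the equality and successor relations are

$$
\mathrm{eq}(x,y)=\prod_l\big(x_ly_l+(1-x_l)(1-y_l)\big),
$$
$$
\mathrm{nx}(x,y)=\sum_j(1-x_j)y_j\prod_{l<j}x_l(1-y_l)\prod_{l>j}\mathrm{eq}(x_l,y_l).
$$

Then

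$$
W_t(x)=\sum_{a,b,c\in\{0,1\}^s}\mathrm{eq}(x,b)\,\mathrm{nx}(a,b)\,\mathrm{nx}(b,c)\,
\varphi\big(W_{t-1}(a),W_{t-1}(b),W_{t-1}(c)\big),
$$

because both sides are multilinear in $x$ and agree at Boolean points.

Let $G_{t,j}$ be this sum with the first $j$ of the $3s$ summation variables left free. Then $G_{t,0}=W_t$. For $j<3s$, a value of $G_{t,j}$ is the sum of two values of $G_{t,j+1}$. A value of $G_{t,3s}$ is computed from three values of $W_{t-1}$.

List $G_{t,0},\dots,G_{t,3s}$ for $t=2^s,\dots,1$, followed by $W_0$, adding unused variables as needed. The last polynomial is easy to evaluate because only $O(|w|)$ cells are initially nonblank.

For PSPACE, use Shen's (1992) chain for a quantified Boolean formula. It has polynomial length and degree. Each member arises from the next by one quantifier or linearization operator, which requires two values. ∎

### A.2 A Graph of Claims

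Let $\Delta=O(s)$ be twice the degree bound. A *node* is a tuple $\sigma=(i,\ell,g,a)$ consisting of:

- a level $i\in\{0,\dots,D-1\}$;
- a curve $\ell$ whose coordinates are univariate polynomials of degree at most two;
- a univariate polynomial $g$ of degree at most $\Delta$;
- an *anchor* $a=a(\sigma)\in\mathbb F$.

The node is *true* if $g=P_i\circ\ell$. Nodes of level zero must have $\ell\equiv x^*$ and $g\equiv y^*$, so they are true exactly when $w\in\mathcal L$.

Fix three distinct parameters in $\mathbb F$. For $i<D-1$, draw an arc $\sigma\to(i+1,\ell',g',a')$ if two conditions hold for $x=\ell(a')$. First, $\ell'$ takes the three parameters to the three points of Lemma 1. Second, the recovery rule, applied to the values of $g'$ at those parameters, returns $g(a')$.

A node of level $D-1$ has arcs to all nodes of level zero if it is true, and no arcs otherwise. Arcs can be recognized in polynomial time. The graph has three properties.

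**(a)** If $w\in\mathcal L$, every true node has a true successor with any prescribed anchor. Below the last level, take $g'=P_{i+1}\circ\ell'$.

**(b)** For a false node, let $L(\sigma)$ be the set of roots of $g-P_i\circ\ell$. Then $|L(\sigma)|\le\Delta$, and every true successor has its anchor in $L(\sigma)$. For a true node, put $L(\sigma)=\emptyset$.

**(c)** If $w\notin\mathcal L$, every directed path with $2D$ nodes has an arc from a false node to a true node. Indeed, one of its first $D$ nodes has level zero and is false. The node $D-1$ places later has level $D-1$ and an outgoing arc, so it is true.

### A.3 The Circuit

Let $R$ be a large constant multiple of $s$, and put $k=16R$ and $H=(2D+1)k^2$.

A *record* is an ordered pair of nodes. Records $(\rho,\sigma)$ and $(\sigma,\sigma')$ are *linked at $e$* if

$$
\sigma\to\sigma',\qquad a(\sigma')=e,\qquad \operatorname{dist}(a(\sigma),e)=R.
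$$

We call the first record *old at $e$*, the second *new at $e$*, and $\sigma$ the *pivot*. The anchor of a record's second node determines which role it can play at $e$.

The register consists of two buffers, each holding a record and a parity bit, and two flags marking which buffers are *live*. Define $V(z,e)=1$ when all of the following hold:

1. At least one buffer is live.
2. Each live buffer has even parity and holds a record $(\rho,\sigma)$ with $\operatorname{dist}(a(\sigma),e)\le R$.
3. If both buffers are live, their records are linked at $e$.

This predicate has a circuit constructible in polynomial time.

**Trackability.** Let $w\in\mathcal L$. Define $\mathcal Z(e)$ to consist of the registers with exactly one live buffer, of even parity, holding a record $(\rho,\sigma)$ with $\sigma$ true and $\operatorname{dist}(a(\sigma),e)<R$. Nodes of level zero show that this set is nonempty.

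After a move to $e'$, the distance is at most $R$. If it is smaller than $R$, no flip is needed. Otherwise, use (a) to choose a true successor $\sigma'$ anchored at $e'$. Write $(\sigma,\sigma')$ into the other buffer, raise its flag, and lower the old flag. This takes at most $d$ flips and keeps $V(\cdot,e')=1$.

### A.4 Untrackability

Let $w\notin\mathcal L$. Links can be crossed backwards, so the register could escape from a false claim by undoing earlier moves. We show that this requires the walk to return to a point it has left far behind.

The record of a valid register is that of its first live buffer. By parity, no bit of a live buffer can be flipped. A valid flip therefore either preserves the record or replaces it by a linked one. Let $\omega_n$ be the record of $z_n$.

Consider two exceptional events:

- $\mathcal E_1$: for some $n<n'\le H$ and some node $\sigma$ in $\omega_n$, we have $e_{n'}\in\{a(\sigma)\}\cup L(\sigma)$ and $\operatorname{dist}(e_n,e_{n'})\ge R$.
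- $\mathcal E_2$: $\operatorname{dist}(e_{jk^2},e_{(j+1)k^2})\le4R$ for some $0\le j\le2D$.

Given $\mathcal G_n$, the probability that $e_{n'}$ equals a specified point at distance at least $R$ is at most $2^{-R}$. This is because each differing coordinate must be overwritten, and its last overwrite must have the specified value. Hence

$$\mathbb P(\mathcal E_1)\le2(\Delta+1)H^22^{-R}.$$

In $k^2$ steps, all coordinates are overwritten except with probability at most $k\exp(-k)$. When they are, the distance moved is $\mathrm{Bin}(k,\frac12)$. Hoeffding's inequality gives

$$\mathbb P(\mathcal E_2)\le(2D+1)\big(k\exp(-k)+\exp(-k/8)\big).$$

The two bounds sum to at most $1/2$ when $R/s$ is large enough. It remains to rule out survival when neither event occurs.

Call the flips from $z_{n-1}$ to $z_n$ *phase $n$*. A phase is *active* if the record changes at some point during it. Two links at $e_n$ that share a record have the same pivot, so each active phase has a single pivot.

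Consider consecutive active phases $n<n'$, and let $p$ be the pivot of phase $n$. Phase $n'$ starts from $\omega_n$. There are three cases.

- If $\omega_n$ has the same role at $e_n$ and $e_{n'}$, the pivot is unchanged.
- If it is old and then new, then $\omega_n=(\rho,p)$ and $e_{n'}=a(p)$, which is at distance $R$ from $e_n$. This would imply $\mathcal E_1$.
- If it is new and then old, then $\omega_n=(p,p')$ with $p\to p'$ and $a(p')=e_n$. The pivot becomes $p'$.

After merging consecutive repetitions, the pivots thus form a directed path $p_1\to\dots\to p_N$. For $2\le l\le N$, there are increasing times $n_l$ such that $p_l$ occurs in $\omega_{n_l}$ and $a(p_l)=e_{n_l}$. Successive anchors are at distance $R$.

If $l\ge2$, $p_l$ were false, and $p_{l+1}$ were true, property (b) would give $e_{n_{l+1}}\in L(p_l)$ and hence $\mathcal E_1$. Applying (c) to $p_2,\dots,p_N$ yields $N\le2D$.

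Before the first active phase, the walk stays within distance $R$ of one anchor. While the latest pivot is $p_l$, it stays within $2R$ of $a(p_l)$. So the times $0,\dots,H$ split into at most $2D+1$ intervals, on each of which the walk has diameter at most $4R$. Two consecutive members of the $2D+2$ times $0,k^2,\dots,H$ lie in one interval. This implies $\mathcal E_2$, a contradiction. ∎

## Appendix B. Proof of Proposition 2

Constants in $O(\cdot)$ are absolute in this and the following appendices. We use a telescoping bound: if $0\le W(t)\le b$ and $\mathbb E[W(t+1)-W(t)]\le p(t)-q\,\mathbb P(W(t)>0)$, then

$$
\langle W>0\rangle\le\big(\langle p\rangle+b/T\big)/q. \tag{3}
$$

Both switching probabilities of $e_i(t)$ lie in $[\nu(1-2\nu),\nu]$. Telescoping again gives, from any initial value and for $T\ge M^{20}$,

$$
\langle e_i\rangle=\tfrac12+O(M^{-10}). \tag{4}
$$

### B.1 The Policy

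The policy maintains a *plan*, consisting of a register $z$, a value for each gate, and a list of pending flips. Initially $z\in\mathcal Z(0)$ and the list is empty. The plan is updated after each slot as follows.

- If there was no slow event, execute the first pending flip, provided that the ward representing that bit's current value rang.
- If there was exactly one slow event and the list was empty, load the flips supplied by trackability for the new environment.
- Otherwise, replace the list by an *emergency* list of at most $d$ flips leading into $\mathcal Z(e(t+1))$, without regard to $V$.

Next, each gate whose current ward rang takes its correct value for the updated $(z,e)$. Whenever no emergency list is pending, $V(z,e)=1$.

The *planned* wards are those representing the current values of the variables, with one addition. When $e_i$ changes to one, ward $e_i^0$ remains planned until it rings. Thus a ward ceases to be planned only when it rings.

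A variable ward becomes *marked* when a probe class that may use it has an arrival. The mark is removed in the next slot in which the ward rings and there is no such arrival.

Apart from automatic primary admissions, the policy acts only at the ends of slots, in this order:

1. In the free system, make the admissions that the primary-first rule requires.
2. Each urgent class $u$ that had an arrival in the slot sends one waiting patient to an idle ward in $S_u$, if possible.
3. Each idle home or planned ward admits a waiting filler that may use it, if there is one.

By induction, every busy variable ward is planned or marked, and every variable ward holding a probe is marked.

### B.2 The Plan Is Usually Correct

Take $T=M^{20}$. The bounds below hold over any $T$ consecutive slots, conditionally on the earlier history.

The length of a nonempty list falls by one with probability at least $\mu_{\rm r}/2$. It rises, by at most $d$, only after a slow event. By (3),

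$$
\langle\text{list nonempty}\rangle=O(dk\nu/\mu_{\rm r})=O(J^2M^{-2}).
$$

By (1), emergency lists are loaded at average rate at most $2k\nu\cdot O(J^2M^{-2})+(2k\nu)^2$. A second use of (3) gives

$$
\langle\text{emergency list pending}\rangle=O(J^4M^{-4}).
$$

A gate becomes incorrect only after a major event and is corrected when its ward rings. The wards $e_i^0$ and $e_i^1$ become simultaneously planned only after a signal arrival, and remain so at most until $e_i^0$ rings. A ward is marked at rate at most $J\varepsilon$ and unmarked at rate at least $\nu/2$. By (3), each of these conditions has average probability $O(JM^{-4})$.

Call a time *clean* if none of these conditions holds anywhere and no emergency list is pending. Then

$$
\langle\text{not clean}\rangle=O(J^4M^{-4})\le\delta/10. \tag{5}
$$

At a clean time, every forbidden set contains a ward that is neither planned nor marked.

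### B.3 Queue Lengths

We use a standard drift bound. Suppose $Y\ge0$ starts at zero and

$$
Y(t+1)\le(Y(t)-N(t))^++I(t), \tag{6}
$$

where $N(t)\in\{0,1\}$, $I(t)\ge0$, and $\mathbb EI(t)^2\le1$. Suppose also that the sum of $N-I$ over any $T$ consecutive slots has conditional mean at least one. Then $Y(t+T)\le(Y(t)-\sum N)^++\sum I$, and squaring gives

$$
\mathbb EY(t+T)^2\le\mathbb EY(t)^2-2\mathbb EY(t)+2T^2.
$$

The long-run average of $\mathbb EY$ is therefore at most $T^2=M^{40}$. It suffices to check $\langle N-I\rangle\ge\varepsilon\delta/4$.

**Fillers of variables.** Count the patients of the class who are waiting or in variable wards, subtract two, and let $Y$ be the positive part. Let $I$ count their arrivals. Let $N$ indicate a ring of a ward that is open to the class, planned, and unmarked.

If $Y>0$, the queue is nonempty, so any such ward holds a filler. Hence (6) holds. By (4) and (5), $\langle N\rangle\ge(1-\delta/10)\mu_v$ for a register bit or gate, and $\langle N\rangle\ge(\frac12-\delta/5)\mu_{\rm f}$ for $e_i$. Both bounds give the required drift.

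**Urgent classes and their fillers.** Call a slot *good for $u$* if:

- some ward of $S_u$ starts the slot neither planned nor marked;
- class $u$ has exactly one arrival, and its home does not ring;
- no other urgent class that may use a ward of $S_u$ has an arrival.

In a good slot, a class-$u$ patient is admitted somewhere. Let $I_u(t)$ be $A_u(t)$ minus the indicator of a good slot. The last two conditions hold with probability at least $\Lambda_u(1-O(\mu_{\rm f}))$. The first holds at every clean time for a probe, and at clean times with $e_i=0$ for signal $i$. By (4) and (5),

$$
\langle I_u\rangle\le\beta_u-\varepsilon\delta/2. \tag{7}
$$

Let $f$ be the filler of $u$. If the home rings and $Q_u+Q_f$ is positive at the end of the slot, then the home has admitted one of these patients. Thus (6) holds with $Y=Q_u+Q_f$, $N=U_u$, and $I=I_u+A_f$. Inequality (7) gives the required drift. All filler queues therefore have long-run mean at most $M^{40}+2$.

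Since class $u$ has priority at home, (6) also holds with $Y=Q_u$, $N=U_u$, and $I=I_u$. Squaring, and using $I_u\le A_u$ and (1), gives

$$
\mathbb E\big[Q_u(t+1)^2-Q_u(t)^2\big]\le-(\mu_{\rm f}-2\Lambda_u)\,\mathbb EQ_u(t)+\mathbb EI_u(t)+\Lambda_u^2 .
$$

As $\Lambda_u^2\le\beta_u$, the long-run mean of $Q_u$ is at most $4\beta_u/\mu_{\rm f}$. Also $\Lambda_u\le\beta_u/\mu_{\rm f}$. Every class thus contributes at most $5mM^{41}$ to the cost. ∎

## Appendix C. Proof of Proposition 3

Suppose that

$$
|Q(0)|+\mathbb E|Q(T)|\le M^{-18}T, \tag{8}
$$

and, in the free system, also that $\sum_jC_j\langle Q_j\rangle\le KM^{41}$. We show that the beds almost always encode a solution of $V(z,e(t))=1$, and then that they cannot.

### C.1 Flow Balance

Let $a_{ij}$ be the expected number of admissions from class $i$ to ward $j$ in the first $T$ slots, divided by $T$. Counting patients gives

$$
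\Big|\sum_ja_{ij}-\Lambda_i\Big|\le M^{-18},\qquad 
\sum_ia_{ij}\le\mu_j\langle j\text{ busy}\rangle+M^{-20}.
$$

A filler's primary ward has rate only $\varepsilon\delta=M^{-17}$. Applying these inequalities to the filler of an urgent class $u$ gives

$$
a_{uu}\le\beta_u+2\varepsilon\delta,\qquad \langle\text{home of }u\text{ idle}\rangle\le\delta. \tag{9}
$$

For signal $i$, the first bound forces $\langle e_i^1\text{ busy}\rangle\ge\frac12-2\delta$. The filler of $e_i$ forces the same bound for $e_i^0$. Treating the other fillers likewise, we obtain for every variable

$$
\langle v^0\text{ busy}\rangle+\langle v^1\text{ busy}\rangle\ge1-4\delta. \tag{10}
$$

### C.2 Urgent Patients Are Rarely Delayed

For a signal, let $G_u$ be the event $Q_u>0$. For a probe, let $F_u$ be the event that its home and all of $S_u$ are busy, and let $G_u=F_u\cap\{Q_u>0\}$. We claim that

$$
\langle G_u\rangle\le K\beta_u/\mu_{\rm f}. \tag{11}
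$$

In the free system, this follows from the cost bound.

In the primary-first system, a ring at home while a signal waits forces an admission of that class somewhere. Hence $\mu_{\rm f}\langle G_u\rangle\le\nu+M^{-18}\le3\beta_u$. For a probe, suppose $G_u$ holds, the home rings, and no ward of $S_u$ rings. A probe is then admitted at home. So $(\mu_{\rm f}/2)\langle G_u\rangle\le a_{uu}\le3\beta_u$. Since $K\ge6$, (11) follows.

### C.3 Forbidden Sets Are Rarely Full

For a probe, $G_u$ persists unless one of at most four wards rings. From $F_u\setminus G_u$, an arrival with none of these rings produces $G_u$. Telescoping gives

$$
\tfrac\varepsilon2\big(\langle F_u\rangle-\langle G_u\rangle\big)\le4\mu_{\rm f}\langle G_u\rangle+1/T.
$$

Together with (9) and (11), this bounds the time for which a forbidden set is full. Applying that bound to $\{v^0,v^1\}$ and using (10), we obtain, for every forbidden set $S$ and variable $v$,

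$$
\langle S\text{ full}\rangle=O(K\delta),\qquad 
\langle v^0,v^1\text{ both idle}\rangle=O(K\delta). \tag{12}
$$

### C.4 The Beds Follow the Environment

Let $u$ be signal $i$. Let $W(t)$ indicate that $e_i(t)=0$ while ward $e_i^1$ is busy or $Q_u(t)>0$.

A signal arrival resets $W$ to zero. For $W$ to change from zero to one, either a probe must enter $e_i^1$, or this ward must ring while $Q_u(t)>0$. By (3) and (11),

$$
\langle W\rangle\le\frac2\nu\Big(\nu\langle G_u\rangle+J(\varepsilon+M^{-18})+\frac1T\Big)=O(\delta).
$$

So the ward is rarely busy when $e_i=0$. It is busy at least a fraction $\frac12-2\delta$ of the time. By (4), it is therefore idle with $e_i=1$ only a fraction $O(\delta)$ of the time.

Call time $t$ *sound* if every variable has exactly one busy ward, no forbidden set is full, and the encoded environment equals $e(t)$. We have proved

$$
\langle\text{not sound}\rangle=O(JKM^{-3}). \tag{13}
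$$

### C.5 Unsound Times Are Frequent

Call a slot slow or major if it contains an event of that kind. The total rate of major events is at most $\varrho=J\mu_{\rm r}$.

By (1), given that a slot is slow, each of the $2k$ slow event types is its only slow event with probability at least $(1-2k\nu)/(2k)$. Using extra randomness, we can therefore label each slow slot by a type that is uniform and independent of the past. The label is the slot's only slow event except with probability at most $2k\nu$. Reading arrivals as writing one and rings as writing zero, the labels are exactly the steps of Section 5.1.

Call a major slot *bad* if it starts at an unsound time, contains at least two major events, or has a wrong label. Events are independent of the state at the start of their slot. The expected number of bad slots before $T$ is thus at most

$$
\big(\varrho\langle\text{not sound}\rangle+2\varrho^2\big)T. \tag{14}
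$$

Divide time into consecutive blocks, each ending with its $(H+1)$st slow slot. Condition on the history at the start of a block. Let $e_0$ be the environment at that time, and let $e_1,\dots,e_H$ be generated by the block's first $H$ labels.

Define $z_n$ at the start of the block's $(n+1)$st slow slot by setting each register bit $v$ to one exactly when $v^1$ is busy. Let $\mathcal G_n$ be the history up to that time, together with the fact that the slot is slow. The label of this slot is independent of $\mathcal G_n$.

Suppose the block has no bad slot. At the start of each major slot, the beds then encode a pair with $V(z,e)=1$. From one such time to the next there is exactly one major event. A busy register ward remains busy unless it rings, and each register bit has exactly one busy ward at both times. A slow event therefore leaves $z$ unchanged, while a register ring changes at most one bit of $z$ and leaves $e$ unchanged. Hence $z_0,\dots,z_H$ survives.

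By untrackability, each block contains a bad slot with conditional probability at least $1/2$. A slot is slow with probability at least $\nu$, so the expected number of blocks begun before $T$ is at least $\nu T/(H+1)$. At most one of them extends beyond $T$. Comparison with (14) gives

$$
\langle\text{not sound}\rangle\ge\frac{\nu}{2(H+1)\varrho}-2\varrho-\frac1{\varrho T}\ge\frac1{5JHM^2}.
$$

Since $M=cJ^4HK$, this contradicts (13) for large $c$. ∎

## Appendix D. Proof of Theorem 4(b)

We use the following consequence of the PCP theorem (Feige 1998). For some constant $\alpha>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\alpha$ of the clauses. This holds even if every variable occurs in five clauses.

Build the hospital of Section 5.2 with no environment and no signals. Give each variable of the formula two wards of rate $\mu_{\rm f}$. The forbidden sets are the pairs $\{v^0,v^1\}$ and, for each clause, the wards representing its falsifying assignment. Now let $M$ be a large constant depending only on $\alpha$, and put $K=6$ and $\eta=M^{-19}$.

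**Satisfiable formulas.** Use the policy of Appendix B with a fixed satisfying assignment as the plan. Each ward lies in at most six forbidden sets, so (3) shows that it is marked only a fraction $O(\varepsilon/\mu_{\rm f})$ of the time.

The estimates of Section B.3 for a given class require only that its own overflow wards be unmarked. They therefore hold with constants independent of $J$. Multiplying arrival rates by $1+\eta$ changes each drift by $O(\eta)$ and leaves it above $\varepsilon\delta/4$. The system is stabilizable.

**Formulas far from satisfiable.** Suppose some policy has finite cost at rates $(1-\eta)\Lambda$. Then (8) holds for some $T\ge M^{20}$. Sections C.1–C.3 involve no constants depending on $J$, and the slack in (9) and (10) absorbs the change in arrival rates. Hence (12) holds.

At each time, set $v=1$ exactly when $v^1$ is busy. A clause can be violated only if its forbidden set is full or one of its variables has both wards idle. By (12), the average fraction of violated clauses is $O(\delta)$. For large $M$ this is less than $\alpha$, a contradiction. ∎
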